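# LIMITS OF SIDELOBE SUPPRESSION FOR CODED PULSES SUBJECT TO PEAK POWER AND MISMATCH LOSS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complex code of $n$ chips and a filter of the same duration are to be chosen jointly. The peak-to-average power ratio of the code is at most $K$, and the loss in signal-to-noise ratio is at most a factor $1+\lambda$. The zero-Doppler output at delays of $m$ chips or more is at most $\varepsilon$ times its value at zero delay.

The largest attainable value of $\log(1/\varepsilon)$ is determined within constant factors as $n\to\infty$, for every fixed $K$, $m$ and $\lambda$. For $K>1$ and $m=1$ its order is $n^{3/4}$ with a matched filter, and $n^{6/7}(\log n)^{9/14}$ with any fixed positive loss. For $K>1$ and $m\ge2$ the order is $n$, except that a matched filter with $m=2$ gives $n^{9/10}$. For $K=1$ it is $\log n$. For $K>1$ and $m=1$, the dependence on a vanishing loss is also found, as is the dependence on filter length at a fixed positive loss. Each order is attained by an explicit design.

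## 1. INTRODUCTION

A radar whose peak power is limited obtains energy from a long coded pulse and recovers range resolution by correlation. The sidelobes of the compressed pulse can hide weak targets, and a mismatched filter lowers them at some cost in signal-to-noise ratio. For a given signal, Fortmann and Athans [1] showed how to find the filter of least loss whose output, outside a central lobe, stays below a fraction $\varepsilon$ of its central value. Their theory assumes that the specification is feasible [1, Assumption 4.2]. It leaves open which specifications are feasible and how much loss they entail.

These two questions are answered here, within constant factors in $\log(1/\varepsilon)$, for long complex codes chosen together with their filters. Suppose that some fixed amount of amplitude variation is allowed, however small, and that every delay of one chip or more is constrained. Then the best matched-filter suppression, in decibels, grows as $n^{3/4}$. Any fixed mismatch loss, however small, raises this to $n^{6/7}(\log n)^{9/14}$, and no bounded loss gives a higher order. Widening the central lobe by one chip on each side changes both laws.

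The explanation lies in the group delay of the code. Very low sidelobes force the group delay to be a smooth periodic function of frequency. It must therefore have turning points, at which energy accumulates in time. The designer can reduce the resulting power peaks by turning sharply or by placing little energy at the turning frequencies. The first remedy is limited by the sidelobe level, and the second by the loss and the width of the central lobe.

Earlier work on mismatched filters has mainly supplied algorithms and numerical designs, for a given signal [1-4] or jointly with the signal [5]. Huffman [6] showed that amplitude modulation removes all sidelobes but the outermost pair, and the peak power of his sequences has been studied from [7] to [8]. Work on flat polynomials [9] and on binary codes [10] concerns constant modulus, where the sidelobes cannot fall below a fixed power of $n$. No earlier determination of the orders $n^{3/4}$, $n^{6/7}(\log n)^{9/14}$ or $n^{9/10}$ for this problem is known to the author.

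Several ideas are borrowed. Stationary-phase design of pulses is classical [7, 11]. Borichev, Fouchet and Zarouf [12] showed that turning points of the group delay govern the largest coefficient of a power of a fixed Blaschke product. Szehr and Zarouf [13] canceled these peaks with a factor $1-z^2$. Although their subject was matrix inversion, truncating their sequence gives exponentially small sidelobes for $m=3$ and sufficiently large $K$. Houache, Szehr and Zarouf [14] combined such zeros with a monotone delay law and an exact stationary-phase constant. The main additions here are converse bounds valid for every code and filter, and a spectral notch that trades loss for suppression at the optimal rate.

Section 2 formulates the problem and states the main theorems. Section 3 relates sidelobes, zeros and group delay, and Section 4 derives the converse bounds from these relations. The designs are given in Section 5. Filters longer than the pulse are treated in Section 6.

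## 2. Signal model and formulation of the joint design problem

Let $p$ be a chip waveform of unit energy supported in $[0,T_c]$, and let $T=nT_c$. The complex envelope of the pulse is

$$s(t)=\sum_{j=0}^{n-1}s_j\,p(t-jT_c),\qquad \sum_j|s_j|^2=1,\qquad \max_j|s_j|^2\le K/n. \tag{2-1}$$

A code satisfying (2-1) will be called *admissible*. For rectangular chips, $K$ bounds the peak-to-average power ratio of the envelope. The case $K=1$ is that of constant modulus.

A filter $u\in L^2[0,T]$ produces the output $\psi(t)=\int s(\tau+t)\overline{u(\tau)}\,d\tau$. In white noise its signal-to-noise ratio is below that of the matched filter by the *loss factor* $\|u\|^2/|\psi(0)|^2$. For an integer $m\ge1$, the requirements are $\psi(0)\ne0$ and

$$\|u\|^2\le(1+\lambda)|\psi(0)|^2,\qquad |\psi(t)|\le\varepsilon|\psi(0)|\quad\text{for }|t|\ge mT_c. \tag{2-2}$$

This is the criterion of [1], written for complex envelopes, with central half-width $\delta=mT_c$. The choice $\lambda=0$ forces the filter to be matched.

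The number $d=\log(1/\varepsilon)$ will be called the *depth*. Let $D(n,K,m,\lambda)$ be its supremum over all codes and filters satisfying (2-1) and (2-2). Clearly $D$ is nondecreasing in $K$, $m$ and $\lambda$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants for all sufficiently large $n$.

**Theorem 2.1:** Fix $K\ge1$, $m\ge1$ and $\lambda\ge0$. If $K=1$, then $D\asymp\log n$. If $K>1$, then the order of $D$ is as follows.

| | $\lambda=0$ | $\lambda>0$ |
|---|---|---|
| $m=1$ | $n^{3/4}$ | $n^{6/7}(\log n)^{9/14}$ |
| $m=2$ | $n^{9/10}$ | $n$ |
| $m\ge3$ | $n$ | $n$ |

The implied constants depend on $K$, $m$ and $\lambda$.

The first row is a special case of a tradeoff that holds uniformly in the loss. Define

$$G(x)=1+x\sqrt{\log(2+x)},\qquad \mu=\lambda n^{1/4}\log n. \tag{2-3}$$

**Theorem 2.2:** Fix $K>1$ and $\Lambda>0$. Uniformly for $0\le\lambda\le\Lambda$,

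$$D(n,K,1,\lambda)\asymp n^{3/4}\,G(\mu)^{3/7}. \tag{2-4}$$

Inverting (2-4) gives the price of a prescribed depth when $m=1$ and $K>1$. Depths up to a constant multiple of $n^{3/4}$ need no mismatch. For fixed $\beta>0$ and $n^{3/4+\beta}\le d\le n^{6/7}$, the least loss is

$$\lambda_{\min}\asymp\frac{d^{7/3}}{n^2(\log n)^{3/2}}. \tag{2-5}$$

### Reduction to sequences

Put $u_j=\int u(t)\overline{p(t-jT_c)}\,dt$. Then

$$\psi(kT_c)=\psi_k=\sum_j s_{j+k}\overline{u_j}.$$

Replacing $u$ by its projection $\sum_ju_jp(t-jT_c)$ preserves these samples and does not increase $\|u\|$. The output then becomes $\sum_k\psi_k\rho(t-kT_c)$, where $\rho$ is the autocorrelation of $p$. For $0\le x\le T_c$,

$$|\rho(x)|+|\rho(x-T_c)|\le\int_0^{T_c}|p(t)|\,|p((t+x)\bmod T_c)|\,dt\le1.$$

Hence $|\psi|$ between two samples does not exceed the larger of their moduli. After scaling $u$, the requirements may therefore be replaced by

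$$\psi_0=1,\qquad \sum_j|u_j|^2\le1+\lambda,\qquad |\psi_k|\le e^{-d}\quad(|k|\ge m). \tag{2-6}$$

Let $S(\theta)=\sum s_je^{ij\theta}$ and $U(\theta)=\sum u_je^{ij\theta}$, and write $f^*(\theta)=\overline{f(\bar\theta)}$. Then

$$\Psi=SU^*=Q+E,\qquad Q=\sum_{|k|<m}\psi_ke^{ik\theta},\qquad |E(\theta)|\le2n\,e^{-d+n|\operatorname{Im}\theta|}. \tag{2-7}$$

Below, a *polynomial* is a polynomial in $z=e^{i\theta}$, and the *strip of width $w$* is $|\operatorname{Im}\theta|<w$. Zeros are counted modulo $2\pi$ and with multiplicity. The norm of a periodic function is its root mean square on the real axis. Positive constants $c,C$ may change from line to line. Unless otherwise stated they depend only on $K$, $m$ and an upper bound $\Lambda$ for $\lambda$. The length $n$ is always sufficiently large.

## 3. Zeros and group delay

The first lemma converts low sidelobes into a nearly zero-free strip.

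**Lemma 3.1:** If (2-6) holds with $d\ge8m\log n$, then $\Psi$ has at most $2m-2$ zeros in the strip of width $d/(4n)$.

*Proof:* Let $W=d/(2n)$. As a function of $z$, $Q$ is a monomial times a product of at most $2m-2$ factors $z-z_i$ with $z_i\ne0$. Choose $y\in[W/2,W]$ at distance at least $W/(8m)$ from every number $\big|\log|z_i|\big|$.

On either circle $|z|=e^{\pm y}$, the ratio of the least to the greatest value of $|z-z_i|$ is at least $\tanh(W/(16m))\ge c/n$. The mean of $Q$ on the circle is $1$, so $\max|Q|\ge1$ there. Consequently

$$|Q|\ge(c/n)^{2m-2}>2ne^{-d/2}\ge|E|$$

on both circles. By Rouché's theorem, $Q$ and $\Psi$ have equally many zeros between them. Q.E.D.

The next proof uses Bernstein's inequality: a trigonometric polynomial $f$ of degree $N$ satisfies $\max|f'|\le N\max|f|$.

**Lemma 3.2:** Let $n^{-1/4}\le w\le1$, and let $V$ be a polynomial of degree less than $n$ with no zeros in the strip of width $w$. Suppose that $|V|\le n^2$ on the real axis, and that every real point is within $1/n$ of a real point where $|V|\ge n^{-2}$. Write $V=e^{a+i\phi}$ on the real axis, with $a$ and $\phi$ real and smooth. Then

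$$|a'|\le\frac{C\log^2n}{w},\qquad|\phi''|\le\frac{Cn}{w},\qquad|\phi'''|\le\frac{Cn}{w^2}. \tag{3-1}$$

Moreover, $a$ is uniformly within $1/n$ of a real trigonometric polynomial of degree at most $N=\lceil8w^{-1}\log n\rceil$.

*Proof:* Let $F=\log V$ in the strip. The maximum principle gives $|V|\le n^2e^{nw}$ there. If $\theta_1$ is real and $|V(\theta_1)|\ge n^{-2}$, it follows that

$$\operatorname{Re}\,(F-F(\theta_1))\le nw+4\log n\le2nw.$$

The Borel-Carathéodory inequality gives $|F-F(\theta_1)|\le Cnw$ on the disk of radius $0.9w$ about $\theta_1$. The concentric disks of radius $0.6w$ cover $|\operatorname{Im}\theta|\le w/2$. Cauchy's estimates therefore yield $|F^{(k)}|\le Cnw^{1-k}$ on that set for $k=1,2,3$. This proves the bounds on $\phi$, and also shows that $|a|\le C\log n$ on the real axis.

The function $a=(F+F^*)/2$ is periodic, analytic and bounded by $Cn$ for $|\operatorname{Im}\theta|\le w/2$. Its Fourier coefficients are thus at most $Cne^{-|k|w/2}$ in modulus. Discarding those with $|k|>N$ changes both $a$ and $a'$ by less than $1/n$. Bernstein's inequality now gives $|a'|\le CN\log n$. Q.E.D.

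The derivative $\phi'$ is the group delay. By (3-1), the phase near a turning point of $\phi'$ is almost linear over a band whose width is of order

$$\Delta=(w^2/n)^{1/3}. \tag{3-2}$$

The peak power constraint limits the amplitude on such a band.

**Lemma 3.3:** Let $S=PV$ belong to an admissible code, with $V$ as in Lemma 3.2, and let $\phi''(\theta_0)=0$. Suppose that either $P=1$, or $P=z-z_0$ and $|P(\theta_0)|\ge\Delta$. Then

$$\Delta\,|S(\theta_0)|\le Cn^{-1/2}. \tag{3-3}$$

*Proof:* Put $\tau=\phi'(\theta_0)$ and $r=b\Delta$, where $b$ is a small constant. For $|x|\le r$,

$$\left|\frac{P(\theta_0+x)}{P(\theta_0)}-1\right|\le b,\qquad |\phi(\theta_0+x)-\phi(\theta_0)-\tau x|\le Cb^3,$$

while $a$ changes by at most $C(nw)^{-1/3}\log^2n=o(1)$. Thus $b$ can be fixed so that

$$|S(\theta_0+x)e^{-i\tau x}-S(\theta_0)|\le\tfrac12|S(\theta_0)|,\qquad|x|\le r.$$

The numbers $f_j=\int_{-r}^r(1-|x|/r)e^{i(j-\tau)x}dx$, $j\in\mathbb Z$, are nonnegative, since a triangle has a nonnegative Fourier transform. By Poisson summation their sum is $2\pi$. Hence

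$$\frac r2|S(\theta_0)|\le\left|\int_{-r}^r\Big(1-\frac{|x|}r\Big)S(\theta_0+x)e^{-i\tau x}dx\right|=\Big|\sum_js_je^{ij\theta_0}f_j\Big|\le2\pi\sqrt{K/n}.$$

Q.E.D.

The same constraint forces the group delay to cover a long interval.

**Lemma 3.4:** Let $S=PV$ belong to an admissible code, where $P$ is monic of degree at most $2m-2$. Suppose that $V=e^{a+i\phi}$ on the real axis, with $|a'|\le R$ for some $R\ge1$. Then

$$\max|P'V|\le CR\max|S|,\qquad \max\phi'-\min\phi'\ge cn-CR, \tag{3-4}$$

where derivatives and extrema are taken with respect to real $\theta$.

*Proof:* Divide a period into equal intervals $I$ of length $r\in[1/(2R),1/R]$. A factor $z-z_i$ of $P$ has modulus below $br$ on a subset of $I$ of measure at most $Cbr$. For a small $b$ depending on $m$, all factors therefore have modulus at least $br$ on half of $I$.

Each factor varies by at most $r$ on $I$. On that half it is consequently at least $cM_i$ in modulus, where $M_i\ge br$ is its greatest modulus on $I$. It follows that

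$$\max_I|P'|^2\le Cr^{-2}\prod_iM_i^2\le Cr^{-3}\int_I|P|^2.$$

Since $|V|$ varies by at most a factor $e$ on $I$, this gives the first assertion and also $\|P'V\|\le CR$.

Now let $\tau=\min\phi'$. The chips within $n/(8K)$ of $\tau$ carry at most half the energy, so

$$\|S'-i\tau S\|^2=\sum_j(j-\tau)^2|s_j|^2\ge cn^2.$$

On the other hand, $S'-i\tau S=(a'+i(\phi'-\tau))S+P'V$. Taking norms proves the second assertion. Q.E.D.

## 4. Application to the converse bounds

Throughout this section an admissible code and a filter satisfying (2-6) are given.

**Theorem 4.1:** In all cases $d\le Cn$. If $K=1$, then $d\le C\log n$.

*Proof:* For the first claim assume that $w=d/(4n)\ge1$. Factor $S=PV$, placing in $P$ the zeros that lie in the strip of width $w$. By Lemma 3.1 there are at most $2m-2$ of them.

Each remaining root $z_i$ contributes $iz/(z-z_i)$ to $V'/V$. This is $i+O(e^{-w})$ if $|z_i|\le e^{-w}$, and $O(e^{-w})$ if $|z_i|\ge e^w$. Thus both $|a'|$ and the oscillation of $\phi'$ are at most $Cne^{-w}$. Lemma 3.4 gives $cn\le C(1+ne^{-w})$, so $w\le C$.

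If $K=1$, then $|s_0|=|s_{n-1}|=n^{-1/2}$. The mean of $\log|S|$ is at most $\log\|S\|=0$. By Jensen's formula this mean equals both

$$\log|s_{n-1}|+\sum_i\log^+|z_i|\qquad\text{and}\qquad\log|s_0|+\sum_i\log^+|1/z_i|,$$

where the sums run over the $n-1$ roots of $S$. This gives the classical bound $\sum_i\big|\log|z_i|\big|\le\log n$. By Lemma 3.1, either $d<8m\log n$ or $(n+1-2m)d/(4n)\le\log n$. Q.E.D.

**Theorem 4.2:** If $m=1$, then $d\le Cn^{3/4}G(\mu)^{3/7}$.

*Proof:* Assume that $d\ge4n^{3/4}$, and put $w=\min(1,d/(4n))$. Only the following facts will be used to bound $w$:

$$\begin{gathered}n^{-1/4}\le w\le1,\qquad S\ne0\text{ in the strip of width }w,\\ |\Psi-1|\le n^{-2}\text{ on the real axis},\qquad\|U-S\|^2\le\lambda.\end{gathered} \tag{4-1}$$

They follow from Lemma 3.1, from (2-7), and from the identity $\|U-S\|^2=\|U\|^2-1$.

On the real axis $1/\overline S=U/\overline\Psi$. Hence

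$$\big\|\,|S|^{-1}-|S|\,\big\|=\|1/\overline S-S\|\le\sqrt\lambda+Cn^{-2}. \tag{4-2}$$

In particular $\|1/S\|\le C$. Let $\nu=\min|S|\le1$. Since $|S'|\le n^{3/2}$, one has $|S|\le2\nu$ on an interval of length $\nu n^{-3/2}$, and this forces $\nu\ge cn^{-3/2}$. Lemma 3.2 therefore applies with $V=S$.

Let $H=\max|a|$, and let $N$ be as in that lemma. It will be shown that

$$e^{2H}\le C\,G(\lambda N). \tag{4-3}$$

One may assume $H\ge2$. The trigonometric polynomial approximating $a$ has second derivative at most $2N^2H$ in modulus. Expanding it about a point of greatest modulus shows that $|a|\ge H-1$ on an interval of length $1/(N\sqrt H)$. The left side of (4-2) is $\|2\sinh a\|$, so

$$e^{2H}\le C\sqrt H\,N(\lambda+n^{-4})\le C\sqrt H\,(1+\lambda N).$$

As $\sqrt H\le e^H$, this first gives $H\le C\log(2+\lambda N)$. Substituting back proves (4-3).

The periodic function $\phi'$ has a critical point, and $|S|\ge e^{-H}$ there. Put $X=n\Delta^2=n^{1/3}w^{4/3}\ge1$. Lemma 3.3 gives $X\le Ce^{2H}$. Also $\lambda N\le9\mu X^{-3/4}$, so (4-3) yields

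$$X\le C\big(1+X^{-3/4}G(\mu)\big).$$

Thus $X^{7/4}\le CG(\mu)$, which means that

$$w\le Cn^{-1/4}G(\mu)^{3/7}. \tag{4-4}$$

The right side tends to zero uniformly for $\lambda\le\Lambda$. Hence $w=d/(4n)$. Q.E.D.

**Theorem 4.3:** If $m=2$ and $\lambda=0$, then $d\le Cn^{9/10}$.

*Proof:* Assume that $d\ge4n^{9/10}$, and put $w=\min(1,d/(4n))$. Here $U=S$. For some $b\ge0$ and some real $\theta_*$,

$$|S(\theta)|^2=1-b\cos(\theta-\theta_*)+E(\theta),\qquad|E|\le n^{-4},$$

on the real axis. Nonnegativity implies $b\le1+n^{-4}$. Therefore $|S|\le2$, and

$$|S(\theta)|\ge c\operatorname{dist}(\theta,\theta_*)\quad\text{whenever }\operatorname{dist}(\theta,\theta_*)\ge1/n, \tag{4-5}$$

with distance measured modulo $2\pi$.

Since $\Psi=SS^*$, Lemma 3.1 shows that $S$ has at most one zero in the strip of width $w$. Write $S=PV$, where $P=z-z_0$ removes that zero if it exists and $P=1$ otherwise. Then $|P|\le4$ on the real axis. If $P\ne1$, the coefficients of $V$ are

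$$v_k=\sum_{j>k}s_jz_0^{\,j-k-1}=-\sum_{j\le k}s_jz_0^{\,j-k-1}.$$

Using the first form when $|z_0|\le1$ and the second otherwise gives $|v_k|\le\sqrt n$. Together with (4-5), this verifies the hypotheses of Lemma 3.2.

Apply Lemma 3.4 with $R=Cw^{-1}\log^2n$. The oscillation of $\phi'$ is at least $cn$. Since $|\phi''|\le Cn/w$, a maximum point and a minimum point of $\phi'$ are at least $cw$ apart. One of them, say $\theta_0$, is at distance at least $cw/2$ from $\theta_*$. By (4-5), $|S(\theta_0)|\ge cw$.

If $P\ne1$, then $|V|=|P'V|\le CR$ by (3-4). Since $w\ge n^{-1/10}$,

$$|P(\theta_0)|\ge cw^2/\log^2n\ge\Delta.$$

In either case Lemma 3.3 gives $\Delta w\le Cn^{-1/2}$, or $w\le Cn^{-1/10}$. Hence $w=d/(4n)$ and the bound follows. Q.E.D.

## 5. Construction of signals and filters

For a finite union of intervals $I$, write

$$[f]_I=\sup_I|f|+\int_I|f'|.$$

Two standard estimates will be used.

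*Van der Corput's estimate* [15, Chapter VIII, §1.2]. If $\Phi$ is real and smooth and $|\Phi''|\ge L>0$ on an interval $I$, then, with an absolute constant $C$,

$$\Big|\int_Ife^{i\Phi}\Big|\le CL^{-1/2}[f]_I. \tag{5-1}$$

*Stationary phase* [16, Theorems 7.7.1 and 7.7.5]. Let $f$ be a fixed smooth function supported in the interior of a compact interval $I$. Let $\Phi$ range over real functions whose derivatives of each order are uniformly bounded on $I$, with $\Phi''$ uniformly bounded below by a positive constant. Then, uniformly in $\Phi$,

$$\sqrt n\,\Big|\frac1{2\pi}\int_Ife^{in\Phi}\Big|\le\max_I\frac{|f|}{\sqrt{2\pi\Phi''}}+o(1). \tag{5-2}$$

### A common phase for signal and filter

All designs for $K>1$ are truncations of spectra $Ae^{i\phi}$ and $Be^{i\phi}$. The group delay $\phi'$ rises slowly over most of the band and falls back within a band $J$ of width proportional to $w$. Its turning points are $\pm\theta_w$. The next lemma reduces the problem to the choice of the amplitudes $A$ and $B$.

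**Lemma 5.1:** Let $K>1$, and let $A_0$ be smooth and $2\pi$-periodic, with $|A_0|$ even and $\|A_0\|=1$. There exist positive constants $\alpha_0,c_0,C_0$, depending only on $K$ and $A_0$, and numbers $\theta_w\in[w,(C_0-1)w]$ for $0<w\le\alpha_0$, with the following property.

Let $n$ be sufficiently large and $n^{-1/3}\le w\le\alpha_0$. With $\Delta$ given by (3-2), put

$$J=[-C_0w,C_0w],\qquad J'=[-\pi,\pi]\setminus J,\qquad J_k=\{\theta\in J:\big||\theta|-\theta_w\big|\le2^k\Delta\}.$$

Suppose that $A$ and $B$ are $2\pi$-periodic and satisfy these conditions:

(a) They are analytic and bounded by $e^{\sqrt n}$ for $|\operatorname{Im}\theta|\le w$.

(b) On the real axis, $A\overline B$ is a trigonometric polynomial of degree less than $m$, with mean $q\ge1/2$.

(c) $[A-A_0]_{J'}\le\alpha_0$.

(d) $\sqrt n\,\Delta\sum_{k\ge0}2^{-k/2}[A]_{J_k}\le\alpha_0$.

Then some admissible code and filter of length $n$ have depth at least $c_0nw$ and loss factor at most $(1+1/n)\|A\|^2\|B\|^2/q^2$. If $A=B$, the filter is matched.

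*Proof:* Constants in this proof depend only on $K$ and $A_0$.

*Step 1: the delay law.* Fix $0<\eta\le1/20$ with $(1-7\eta)^{-1/2}+2\eta<\sqrt K$, and let $\kappa=(1-6\eta)/(2\pi)$. Let $M$ be a large constant, to be specified in Step 3 in terms of $\eta$ and $A_0$ alone.

There is an even real trigonometric polynomial $h$ of mean $1$ such that

$$h\ge(1-\eta)|A_0|^2+\eta/4,\qquad h(0)>M. \tag{5-3}$$

Indeed, take an even real trigonometric polynomial $h_1$ of mean $1$ within $\eta/4$ of $|A_0|^2$. Then put $h=(1-\eta)h_1+\frac\eta2(1+h_2)$, where $h_2$ is a Fejér kernel of mean $1$ and sufficiently high order.

Let $\xi$ be the continuous increasing solution of $\tan(\xi/2)=w^{-1}\tan(\theta/2)$ with $\xi(0)=0$. Define

$$\sigma(\theta)=\kappa\Big(\int_0^\theta h-\xi(\theta)-(1+\eta)\sin\xi(\theta)\Big),\qquad\phi(\theta)=\lfloor n/2\rfloor\theta+n\int_0^\theta\sigma. \tag{5-4}$$

The function $\sigma$ is odd and periodic, so $e^{i\phi}$ is periodic. For $0\le\theta\le\pi$, the integral of $h$ lies in $[0,\pi]$, and $\xi+(1+\eta)\sin\xi$ lies in $[0,\pi+\eta]$. Therefore

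$$|\sigma|\le\kappa(\pi+\eta)\le\tfrac12-2\eta \tag{5-5}$$

on the real axis. With $x_0=(1+2/\eta)^{1/2}$, differentiation gives

$$\sigma'=\kappa h+\kappa\eta w\,\frac{\sin^2(\theta/2)-x_0^2w^2\cos^2(\theta/2)}{\big(\sin^2(\theta/2)+w^2\cos^2(\theta/2)\big)^2}. \tag{5-6}$$

Take $C_0=4x_0$. The second term of (5-6) is nonnegative on $J'$, so

$$\phi''\ge n\kappa h\quad\text{on }J'. \tag{5-7}$$

As $w\to0$, the function $v\mapsto w\sigma'(2wv)$ converges in $C^1[-2x_0,2x_0]$ to $\kappa\eta(v^2-x_0^2)/(1+v^2)^2$. The only zeros of this limit are the simple zeros $\pm x_0$. For small $w$, then, $\sigma'$ has exactly two zeros $\pm\theta_w$ in $J$, with $x_0w\le\theta_w\le3x_0w$, and

$$|\phi''(\theta)|\ge c\Delta^{-3}\big||\theta|-\theta_w\big|\quad\text{on }J. \tag{5-8}$$

*Step 2: truncation.* Let $\tilde s_j$ and $\tilde u_j$ be the Fourier coefficients of $Ae^{i\phi}$ and $Be^{i\phi}$. If $\tanh\beta=w$, then

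$$\sin^2(\theta/2)+w^2\cos^2(\theta/2)=(1-w^2)\sin(\theta/2+i\beta)\sin(\theta/2-i\beta).$$

For $|\operatorname{Im}\theta|\le w$ and $|\operatorname{Re}\theta|\le\pi$, this has modulus at least $c(w+|\operatorname{Re}\theta|)^2$. By (5-6), $\sigma$ is analytic for $|\operatorname{Im}\theta|\le w$, with $|\sigma'|\le C/w$. In view of (5-5), there is $y=cw\le w$ such that

$$\eta n\le\operatorname{Re}\phi'\le(1-\eta)n\qquad\text{for }|\operatorname{Im}\theta|\le y.$$

Move the Fourier integral to $\operatorname{Im}\theta=y$ when $j<0$, and to $\operatorname{Im}\theta=-y$ when $j\ge n$. By (a),

$$|\tilde s_j|,\ |\tilde u_j|\le\exp\big(\sqrt n-\eta ny-y\operatorname{dist}(j,[0,n])\big)$$

for these $j$. Since $nw\ge n^{2/3}$, the moduli of all these coefficients sum to at most $e^{-cnw}$.

Retain only the indices $0\le j<n$. Before truncation, the cross-correlations are the Fourier coefficients of $A\overline B$. Truncation changes each by at most $3e^{\sqrt n-cnw}$ and increases neither norm. Condition (b) now gives the asserted depth and loss factor, which are unaffected by normalization.

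*Step 3: peak power.* Choose a fixed smooth even periodic cutoff $\chi$, nonincreasing on $[0,\pi]$, equal to $1$ near $0$ and supported where $h\ge M$. Take $\alpha_0$ so small that $\chi=1$ on a fixed neighborhood of all the intervals $J$. For $0\le j<n$, split

$$\sqrt n\,\tilde s_j=\frac{\sqrt n}{2\pi}\int_{-\pi}^{\pi}Ae^{i(\phi-j\theta)}d\theta$$

into four parts.

(i) The amplitude $(1-\chi)A_0$ on $J'$. Modulo $2\pi$ it is supported in a fixed compact subinterval of $(0,2\pi)$. On a slightly larger interval, the derivatives of $\sigma$ are bounded uniformly in small $w$, and $\sigma'\ge\kappa\eta/4$. By (5-2), (5-3) and (5-7), this part is at most $(1-7\eta)^{-1/2}+o(1)$.

(ii) The amplitude $\chi A_0$ on $J'$. Here $\phi''\ge n\kappa M$. By (5-1), this part is at most an absolute constant times $M^{-1/2}[A_0]_{[-\pi,\pi]}$. The constant $M$ is chosen to make this at most $\eta$.

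(iii) The amplitude $A-A_0$ on $J'$. By (5-1), (5-7) and (c), this part is at most $C\alpha_0$.

(iv) The amplitude $A$ on $J$. The integral over $J_0$ is at most $4\Delta[A]_{J_0}$. For $k\ge1$, the set $J_k\setminus J_{k-1}$ consists of at most four intervals, on which $|\phi''|\ge c2^k\Delta^{-2}$ by (5-8). The integral over it is therefore at most $C2^{-k/2}\Delta[A]_{J_k}$. By (d), this part is at most $C\alpha_0$.

Adding the four bounds gives

$$\sqrt n\,|\tilde s_j|\le(1-7\eta)^{-1/2}+\eta+C\alpha_0+o(1).$$

Finally, (c) and $|J|\le C\alpha_0$ imply $\|A\|\ge1-C\alpha_0$, and truncation changes the norm by $o(1)$. For sufficiently small $\alpha_0$, the normalized code is admissible. Q.E.D.

In the applications below, $\alpha$ is a sufficiently small positive constant, chosen after $\alpha_0$.

### The case $m=1$

*Proof of Theorem 2.2:* The upper bound is Theorem 4.2. For the lower bound take $A_0=1$.

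If $\mu\le1$, put $A=B=1$ and $w=\alpha n^{-1/4}$. Conditions (a)-(c) are immediate. The left side of (d) is at most $C\sqrt n\Delta=C\alpha^{2/3}$. Lemma 5.1 thus gives a matched filter of depth at least $cn^{3/4}$.

Now let $\mu>1$, and put

$$\Gamma=G(\mu),\qquad w=\alpha n^{-1/4}\Gamma^{3/7},\qquad H=\tfrac27\log\Gamma,\qquad N=\Big\lfloor\frac{\log n}{8w}\Big\rfloor.$$

Then $n^{-1/3}\le w\le n^{-1/8}$, and

$$c\log(2+\mu)\le H\le C\log n,\qquad\sqrt n\,\Delta=\alpha^{2/3}e^H. \tag{5-9}$$

The signal will be attenuated at the turning frequencies, and the filter will undo the attenuation. Define

$$Y(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^4,\qquad g(\theta)=H\big(Y(\theta-\theta_w)+Y(\theta+\theta_w)\big),$$

$$A=e^{-g},\qquad B=e^{g}. \tag{5-10}$$

The Jackson kernel $Y$ has degree less than $2N$, and $Y(0)=1$. For $|\theta|\le\pi$ it satisfies

$$\begin{gathered}0\le Y\le1-c\min(1,N^2\theta^2),\\ Y+|Y'|/N\le C(N|\theta|)^{-4}\quad\text{if }|\theta|\ge1/N.\end{gathered} \tag{5-11}$$

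For $|\operatorname{Im}\theta|\le w$ one has $|g|\le2He^{2Nw}\le2Hn^{1/4}$, which gives (a). Condition (b) holds with $A\overline B=1$. Points of $J'$ are at least $w$ away from $\pm\theta_w$, so

$$[A-1]_{J'}\le[g]_{J'}\le CH(Nw)^{-3}\le C/\log^2n,$$

which gives (c).

For (d), note that $g(\pm\theta_w)\ge H$, and that $|g'|\le4NH$ by Bernstein's inequality. Hence $[A]_{J_k}\le Ce^{-H}$ whenever $2^k\Delta\le1/(NH)$. For every $k$,

$$[A]_{J_k}\le1+CwNH\le C\log^2n.$$

Using $\sqrt n\Delta^{3/2}=w$ and (5-9), the left side of (d) is at most

$$C\sqrt n\Delta e^{-H}+Cw\sqrt{NH}\,\log^2n\le C\alpha^{2/3}+C\sqrt w\log^3n\le\alpha_0.$$

It remains to estimate the loss. By (5-11),

$$\int_{-\pi}^{\pi}(e^{2HY}-1)\le\int_{|\theta|\le1/N}e^{2H(1-cN^2\theta^2)}+2He^{2H(1-c)}\int_{1/N<|\theta|\le\pi}Y\le\frac{Ce^{2H}}{N\sqrt H}.$$

At each frequency one of the two summands $g_1,g_2$ of $g$ is at most $CH(Nw)^{-4}\le1$. It follows that

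$$e^{2g}-1\le e^2\big((e^{2g_1}-1)+(e^{2g_2}-1)\big).$$

Since $\|A\|\le1$, these inequalities and (5-9) give

$$\|A\|^2\|B\|^2-1\le\frac{Ce^{2H}}{N\sqrt H}\le C\alpha\lambda\,\frac{\Gamma}{\mu\sqrt H}\le C\alpha\lambda\le\lambda/2.$$

Moreover $\lambda>n^{-1/4}/\log n$, so $(1+1/n)(1+\lambda/2)\le1+\lambda$. Lemma 5.1 supplies the depth $c_0nw=c_0\alpha n^{3/4}G(\mu)^{3/7}$ within the permitted loss. Q.E.D.

### The remaining cases

*Proof of Theorem 2.1:* The upper bounds were proved in Section 4. The first row of the table follows from Theorem 2.2, since $G(\mu)\asymp n^{1/4}(\log n)^{3/2}$ for fixed $\lambda>0$. By monotonicity of $D$, four further designs suffice. Constants may now depend on $\lambda$.

*Case $K>1$, $m=2$, $\lambda=0$.* Take

$$A_0=\frac{e^{i\theta}-1}{\sqrt2},\qquad A=B=\frac{e^{i\theta}-e^{i\theta_w}}{\sqrt2},\qquad w=\alpha n^{-1/10}.$$

Conditions (a)-(c) are immediate. Since $[A]_J\le Cw$, the left side of (d) is at most $C\sqrt n\Delta w=C\alpha^{5/3}$. The depth is at least $cn^{9/10}$.

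*Case $K>1$, $m=3$, $\lambda=0$.* Following the idea of [13], place a zero at each turning frequency:

$$A_0=\sqrt{2/3}\,(1-\cos\theta),\qquad A=B=\sqrt{2/3}\,(\cos\theta_w-\cos\theta),\qquad w=\alpha.$$

Conditions (a)-(c) hold for small $\alpha$. Also $[A]_{J_k}\le C\min(2^k\Delta,w)$, so the left side of (d) is at most

$$C\sqrt n\,\Delta\sqrt{\Delta w}=Cw^{3/2}. \tag{5-12}$$

The depth is at least $cn$.

*Case $K>1$, $m=2$, $\lambda>0$.* Let $Z=(1+\lambda/2-\cos\theta)^{1/2}$, which is analytic and nonzero near the real axis. Choose $\gamma>0$ so that $A_0=\gamma(1-\cos\theta)/Z$ has norm $1$, and take

$$A=\gamma\,\frac{\cos\theta_w-\cos\theta}{Z},\qquad B=Z/\gamma,\qquad w=\alpha.$$

The product $A\overline B$ has degree $1$ and mean $q=\cos\theta_w$. Conditions (a)-(c) hold for small $\alpha$, and (5-12) again gives (d). As $w\to0$,

$$\frac{\|A\|^2\|B\|^2}{q^2}\to\Big\|\frac{1-\cos\theta}{Z}\Big\|^2\|Z\|^2\le1+\lambda/2,$$

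because $(1-\cos\theta)^2/Z^2\le1-\cos\theta$. A small fixed $\alpha$ thus gives depth at least $cn$ within the permitted loss.

*Case $K=1$.* Take the classical chirp $s_j=u_j=n^{-1/2}e^{i\pi j^2/n}$. For $0<k<n$ and $r=\min(k,n-k)$, a geometric sum gives

$$|\psi_{\pm k}|=\frac{|\sin(\pi r^2/n)|}{n\sin(\pi r/n)}\le\frac{\min(1,\pi r^2/n)}{2r}\le n^{-1/2}.$$

The depth is at least $\frac12\log n$. Q.E.D.

## 6. Filters longer than the pulse

Mismatched filters are often made longer than the code [4]. Let $D_\ell$ be defined as $D$ was, but with $u$ supported in $[-\ell T_c,\,T+\ell T_c]$ for an integer $\ell\ge0$. The reduction to sequences is unchanged, and the filter now has indices $-\ell\le j<n+\ell$.

**Theorem 6.1:** Fix $K>1$ and $\lambda>0$, and let $m=1$. Uniformly in $\ell\ge0$,

$$D_\ell\asymp(n+\ell)\,n^{-1/7}(\log n)^{9/14}. \tag{6-1}$$

*Proof:* Put $L=n+\ell$. For the upper bound assume that $d\ge4Ln^{-1/4}$, and let $w=\min(1,d/(4L))$. Then $d\ge4L^{3/4}$, and in the strip of width $w$,

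$$|\Psi-1|\le2Le^{-3d/4}\le n^{-2}.$$

All of (4-1) therefore holds. Its consequence (4-4) is the required bound.

For the lower bound, Theorem 2.1 suffices when $\ell\le n$. When $\ell>n$, take from that theorem a pair satisfying (2-6) with loss parameter $\lambda/2$ and depth $d\asymp n^{6/7}(\log n)^{9/14}$. Put $w=d/(4n)$. By (2-7), $\Psi=1+o(1)$ uniformly for $|\operatorname{Im}\theta|\le w$.

The exact inverse filter $1/S^*=U/\Psi^*$ is thus analytic on this set, and its squared norm is at most $1+\lambda/2+o(1)$. Its modulus is at most $C\sqrt n$ on the upper boundary and $C\sqrt n\,e^{nw}$ on the lower boundary. Moving the contour shows that its coefficients outside $-\ell\le j<n+\ell$ have moduli summing to at most

$$C\sqrt n\,w^{-1}e^{-\ell w}\le e^{-\ell w/2}.$$

Discard these coefficients. The output sequence then differs from a unit impulse by at most $e^{-\ell w/2}$ at each lag. The loss factor is at most $1+\lambda$, and the depth is at least $c\ell w$. Q.E.D.

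## 7. Conclusion

The order of the greatest sidelobe suppression, measured in decibels, has been found for long complex codes under every fixed choice of peak-to-average ratio, mismatch loss and central half-width in whole chips. For $K>1$ and $m=1$, equation (2-5) gives the loss needed for a prescribed suppression. Equation (6-1) shows that a longer filter improves the suppression only in proportion to its length.

The results are asymptotic. The constants have not been evaluated, and no claim is made about a particular code length. The converse bounds apply to every alphabet, but the designs for $K>1$ use unquantized complex amplitudes. Doppler shifts have not been considered. For constant modulus, the best sidelobe level lies between two fixed powers of $n$, and the exact power is not determined here.
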